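# The Price of Separable Priors in Prior-Data Fitted Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior-data fitted networks (PFNs) approximate the posterior predictive of a prior over tasks. The prior is separable if it draws the labeling mechanism independently of the feature distribution. We determine what the exact predictive of a separable prior can learn uniformly over feature distributions. A model for binary labels, with probabilities bounded away from 0 and 1, is learnable in this way if and only if it satisfies a uniform version of Schwartz's prior mass condition. For every class of classifiers under label noise, the context size needed by the best separable prior equals, up to constant factors, the sample complexity of learning the class with pure differential privacy. That many rows are needed even to beat a fair coin by a fixed margin. In particular, on noisy decision stumps over an infinite domain, every separable prior has worst-case log loss at least $\log 2$ at every context size. Linear classifiers on $m$ features with $\beta$ bits each require $\Theta(m^2\beta)$ rows. An explicit non-separable prior needs $O(1)$ and $O(m)$ rows for these two problems. The lower bounds extend to every predictor whose joint label predictions do not depend on the order of the rows.

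## 1 Introduction

A PFN is pretrained on simulated tasks and approximates the posterior predictive distribution of the simulator (Müller et al., 2022; Nagler, 2023). A task consists of a feature law and a labeling mechanism, and a prior is *separable* if it makes the two independent. Every Bayesian method that models only the labels given the features, with a prior fixed in advance, has the predictive of a separable prior. Gaussian process classifiers and Bayesian neural networks are examples.

Kobialka et al. (2026) showed that common PFN priors are not separable. They also showed that this can distort feature attributions, Bayesian optimization, martingale checks and the limit under misspecification. As a remedy, they suggest generating features and labels by independent mechanisms. They leave open whether PFNs gain or lose from non-separability, and by how much.

We study the statistical side of this question. A PFN has to serve feature distributions that are unknown during pretraining, so we ask: *What can the best separable prior learn uniformly over feature distributions, and from how many rows?*

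**A simple example.** Let the label be $1\{x\ge t\}$, flipped with probability $0.1$. Fitting $t$ to the data works for every feature law, with a sample size that depends only on the desired accuracy. A fixed prior on $t$ does not, because the features may lie in an interval of tiny prior mass. One might expect a richer prior on mechanisms to repair this. We show that no separable prior does, however it is constructed and even if it is tuned to the context size.

**Our contributions**

- We characterize the models that separable priors can learn (Theorem 1). A uniform prior mass condition is necessary and sufficient, for both log loss and absolute error.
- We determine the optimal context size of separable priors for every class of noisy classifiers (Theorem 2). It has the order of the representation dimension, which also characterizes learning with pure differential privacy.
- We compare this with a non-separable prior that learns every learnable model (Proposition 2). The comparison gives the exact order of the price of separability, and shows that order-invariant prediction carries the same price (Corollary 1).

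The necessity in Theorem 1 and the lower bounds in Theorem 2 are the main results. Appendix C discusses earlier work.

## 2 Learning with separable and non-separable priors

**Model and notation.** The feature space $\mathcal X$ is finite or countable, and labels are binary. Appendix B treats real features. A *mechanism* is a function $\theta:\mathcal X\to[0,1]$ giving the probability of label 1. For a row $z=(x,y)$, let $p_\theta(z)=\theta(x)^y(1-\theta(x))^{1-y}$. For a dataset $d$, which is a finite multiset of rows, let $p_\theta(d)=\prod_{z\in d}p_\theta(z)$.

A prior $\Pi$ is a distribution over pairs of a feature law and a mechanism. We require only that it gives every finite dataset positive probability, so that its predictive is defined everywhere. The PFN target $\pi(y\mid x,D_n)$ is the conditional law under $\Pi$ of the query label, given the query feature and the context $D_n$. If $\Pi$ is separable with marginal $\mu$ on mechanisms, then

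$$
\pi(1\mid x,d)=\frac{\int\theta(x)\,p_\theta(d)\,d\mu(\theta)}{\int p_\theta(d)\,d\mu(\theta)}.
$$

Fix $\eta\in(0,1/2)$. A *model* is a nonempty set $\mathcal F\subseteq[\eta,1-\eta]^{\mathcal X}$. The data are iid from a task $(P,f)$, where $f\in\mathcal F$ and the feature law $P$ is arbitrary. The prior need not be supported on $\mathcal F$ or on $[\eta,1-\eta]^{\mathcal X}$. The worst-case excess log loss and absolute error of a predictor $q$ are

$$
\mathcal E_n(q,\mathcal F)=\sup_{P,f}\mathbb E\,\mathrm{kl}\big(f(X),q(1\mid X,D_n)\big),
\qquad
\mathcal A_n(q,\mathcal F)=\sup_{P,f}\mathbb E\,\big|f(X)-q(1\mid X,D_n)\big|,
$$

where $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli laws. Write $\|g\|_P=\int|g|\,dP$.

**Definition 1 (Uniform prior mass).** For $\alpha>0$, let

$$
R_\alpha(\mathcal F)=\inf_\nu\ \sup_P\ \sup_{f\in\mathcal F}\ -\log\nu\{\theta:\|\theta-f\|_P\le\alpha\},
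$$

where $\nu$ ranges over distributions on mechanisms.

For comparison, let $J_\alpha(\mathcal F)$ be the uniform entropy: the supremum over $P$ of the log size of a smallest $\alpha$-cover of $\mathcal F$ in $\|\cdot\|_P$. Exchanging $\inf_\nu$ and $\sup_P$ in Definition 1 gives a quantity between $J_{2\alpha}$ and $J_\alpha$, by the usual packing and covering arguments. The two notions thus differ in whether $\nu$ may depend on the feature law.

### 2.1 Prior mass is sufficient

Prior mass near the truth is known to control the predictive risk averaged over context sizes (Barron, 1987). Bounds at a single context size usually need tests or an entropy condition as well (Schwartz, 1965; Walker, 2004). When likelihood ratios are bounded, they do not (proof in Appendix A.1).

**Proposition 1.** *Fix features $x_1,\dots,x_N$ and draw their labels independently from $f\in[\eta,1-\eta]^{\mathcal X}$. Let $w$ and $w'$ be distributions on $[\eta,1-\eta]^{\mathcal X}$ with $w\ge e^{-K}w'$. Let $\pi_i$ be the posterior mean of $\theta(x_i)$ under the prior $w$, given all labels except the $i$th. Then*

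$$
\frac1N\sum_{i=1}^N\mathbb E\,\mathrm{kl}(f(x_i),\pi_i)
\le\frac2\eta\left(\frac KN+\frac1{\eta N}\sum_{i=1}^N\int|\theta(x_i)-f(x_i)|\,dw'(\theta)\right)^{1/2}.
$$

Suppose that $\mu$ is supported on $[\eta,1-\eta]^{\mathcal X}$ and gives mass at least $e^{-K}$ to every ball in Definition 1. Take $w=\mu$, let $w'$ be $\mu$ conditioned on the ball of the true task, and average over the features. Exchangeability and Jensen's inequality give

$$
\mathcal E_n(\pi,\mathcal F)\le\frac2\eta\left(\frac K{n+1}+\frac\alpha\eta\right)^{1/2}. \tag{1}
$$

### 2.2 Prior mass is necessary

Our first main result adds the converse (proof in Appendix A.3).

**Theorem 1.** *For every model $\mathcal F$, the following are equivalent.*

*(a) Some separable prior satisfies $\mathcal E_n(\pi,\mathcal F)\to0$.*

*(b) Some separable prior satisfies $\mathcal A_n(\pi,\mathcal F)\to0$.*

*(c) $R_\alpha(\mathcal F)<\infty$ for every $\alpha>0$.*

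Condition (b) uses a bounded loss. When (c) fails, clipping overconfident predictions therefore cannot restore consistency.

The difficulty is that a posterior can be arbitrarily far from its prior. A prior may place almost all its mass on nearly deterministic mechanisms, which a few rows then refute. We overcome this with repeated feature values. An accurate predictive cannot react strongly to one more label at the same feature, and this bounds the posterior variance there. After a suitable context, posterior draws thus stay away from 0 and 1 at most features. Further rows at those features can change the posterior only by a controlled amount.

### 2.3 Sample complexity

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be a nonempty class of classifiers. Flipping the labels of $h$ with probability $\eta$ gives the mechanism $f_h=\eta+(1-2\eta)h$. Let $\mathcal F_{\mathcal H}=\{f_h:h\in\mathcal H\}$. The constant prediction $1/2$ has log loss $\log2$ and excess log loss $\varepsilon_0=\mathrm{kl}(\eta,1/2)$.

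Let $n_{\rm sep}(\mathcal H,\varepsilon)$ be the least $n\ge1$ such that some separable prior has $\mathcal E_k(\pi,\mathcal F_{\mathcal H})\le\varepsilon$ for all $k\ge n$. It is infinite if there is no such $n$. Define

$$
R(\mathcal H)=\inf_\nu\ \sup_P\ \sup_{h\in\mathcal H}\ -\log\nu\{g\in\{0,1\}^{\mathcal X}:P(g\ne h)\le1/4\}.
$$

Up to an additive constant, this is the *probabilistic representation dimension* of Beimel et al. (2013), measured in nats. They use a random finite set of classifiers in place of $\nu$. One passes between the two forms by picking a uniform element of the set, or by drawing $O(e^{R(\mathcal H)})$ samples from $\nu$. They proved that PAC learning $\mathcal H$ with pure differential privacy, at constant accuracy, confidence and privacy, takes $\Theta(R(\mathcal H)+1)$ examples.

Our second main result shows that the same quantity governs separable priors (proof in Appendix A.4).

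**Theorem 2.** *Let $\mathcal H$ be any class of classifiers.*

*(i) For every $\varepsilon\in(0,\varepsilon_0)$ there are $c,C>0$, depending only on $\eta$ and $\varepsilon$, such that*

$$
c\,(R(\mathcal H)+1)\le n_{\rm sep}(\mathcal H,\varepsilon)\le C\,(R(\mathcal H)+1).
$$

*(ii) If $R(\mathcal H)=\infty$, then $\mathcal E_n(\pi,\mathcal F_{\mathcal H})\ge\varepsilon_0$ for every separable prior and every $n$.*

Part (i) holds for $\varepsilon$ arbitrarily close to $\varepsilon_0$. Beating a coin by a fixed margin thus takes as many rows, up to constants, as reaching any fixed accuracy. The lower bound assumes nothing about the loss on smaller contexts, which may be arbitrarily large.

### 2.4 Non-separable priors

A non-separable prior can adapt its mechanisms to the feature law. Suppose that $J_\alpha(\mathcal F)<\infty$ for all $\alpha>0$, and generate a task as follows.

1. Draw a feature law $Q$ from a Dirichlet process whose base measure has full support and total mass 1.
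2. Independently draw $j\ge1$ with probability $2^{-j}$.
3. Draw $\theta$ uniformly from a $2^{-j}$-cover of $\mathcal F$ in $\|\cdot\|_Q$ whose log size is at most $J_{2^{-j-1}}(\mathcal F)$.

Appendix A.5 specifies the covers and proves the following.

**Proposition 2.** *For every $j\ge1$, with $\alpha=2^{-j}$, this prior satisfies*

$$
\mathcal E_n(\pi,\mathcal F)\le\frac2\eta\left(\frac{j\log2+J_{\alpha/2}(\mathcal F)}{n+1}+\frac{2\sqrt\alpha}\eta\right)^{1/2}.
$$

*In particular, $\mathcal E_n(\pi,\mathcal F)\to0$. Conversely, if any predictor $q$ has $\mathcal A_n(q,\mathcal F)\to0$ on a model $\mathcal F$, then $J_\alpha(\mathcal F)<\infty$ for all $\alpha>0$.*

If $\mathcal H$ has VC dimension $V$, then $J_\alpha(\mathcal F_{\mathcal H})=O((V+1)\log(2/\alpha))$ (Haussler, 1995). This prior then reaches any fixed accuracy with $O(V+1)$ rows.

### 2.5 How large is the price?

Separability replaces the VC dimension by the representation dimension. Feldman and Xiao (2015, Theorems 1.1 and 1.2) proved that $R(\mathcal H)+1$ is at least a constant times the Littlestone dimension. They deduced the lower bounds $\Omega(\beta)$ for stumps on $2^\beta$ values and $\Omega(m^2\beta)$ for linear classifiers on $\{0,\dots,2^\beta-1\}^m$. Both are tight, by $R(\mathcal H)\le\log|\mathcal H|$ and Sauer's lemma. For fixed $\eta$ and $\varepsilon<\varepsilon_0$, we obtain the following context sizes.

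| Class | Best separable prior | Prior of Proposition 2 |
|---|---|---|
| Stumps $1\{x\ge t\}$ on $2^\beta$ values | $\Theta(\beta)$ | $O(1)$ |
| Stumps on infinitely many values | $\infty$ | $O(1)$ |
| Linear classifiers on $\{0,1\}^m$ | $\Theta(m^2)$ | $O(m)$ |
| Linear classifiers on $m$ features with $\beta$ bits each | $\Theta(m^2\beta)$ | $O(m)$ |

The third row shows that the price does not come from numerical precision alone. It is already a factor of order at least $m$ on binary features.

## 3 Consequences of separable priors

**Prior design.** Generating features and labels by independent mechanisms removes the problems found by Kobialka et al. (2026). Theorem 2 gives the least possible worst-case cost of doing so. The bound concerns the pretraining target, so a network that approximates its target more closely does not avoid it. Placing class boundaries at sampled values, as the TabPFN prior does (Hollmann et al., 2023), makes the mechanism depend on the feature law. Step 3 in Section 2.4 uses dependence of the same kind.

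**Coherence checks.** Call a predictor $q$ with values in $(0,1)$ *order-invariant* if

$$
\prod_{i=1}^n q(y_i\mid x_i,z_1,\dots,z_{i-1})
$$

is unchanged by permutations of the rows $z_i=(x_i,y_i)$, for every $n$. This says that the joint law of autoregressively sampled labels does not depend on the sampling order. It holds for any rule that is coherent at every table in the sense of Strebl and Jahn (2026), because coherence makes each product of two adjacent factors symmetric. Order invariance forces separability (proof in Appendix B).

**Corollary 1.** *Every order-invariant predictor is the predictive of a separable prior. The necessity in Theorem 1 and the lower bounds in Theorem 2 therefore apply to it, however it was trained.*

A network whose worst-case log loss on noisy stumps over an infinite domain is below $\log 2$ must therefore violate order invariance. Such a violation need not indicate an approximation error.

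**Bayesian optimization.** When inputs are chosen by an algorithm, the appropriate predictive omits the feature likelihood (Kobialka et al., 2026, Section 3). For any prior, this is the separable predictive of its marginal on mechanisms. A single target thus cannot both be an exact predictive for chosen inputs and learn linear classifiers from $O(m)$ iid rows.

**Unlabeled rows.** A separable predictive ignores unlabeled rows (Kobialka et al., 2026, Corollary A.1). Our lower bounds hold no matter how many are supplied.

## 4 Discussion

Separable priors learn a class of noisy classifiers exactly when pure differentially private algorithms can learn the class, and they need the same order of data. Non-separable priors can learn every model in our setting that any method can learn. Dependence between feature and label laws is therefore necessary for distribution-free Bayesian prediction, already for decision stumps.

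**Limitations.** Our bounds are worst-case over feature laws, and the hard laws may depend on the prior. They concern exact targets and do not measure how production PFNs perform on real tables. The prior in Proposition 2 need not be efficient to sample. We treat binary labels with probabilities bounded away from 0 and 1, and we evaluate predicted probabilities, not classification error. Theorem 2 is sharp in $\mathcal H$, but we have not determined the optimal dependence on $\varepsilon$ and $\eta$.

## References

Aldous, D. (1985). Exchangeability and related topics. *École d'Été de Probabilités de Saint-Flour XIII*. Springer.

Asilis, J., Devic, S., Dughmi, S., Sharan, V., and Teng, S.-H. (2024). Regularization and optimal multiclass learning. *COLT*.

Barron, A. (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*. Springer.

Beimel, A., Nissim, K., and Stemmer, U. (2013). Characterizing the sample complexity of private learners. *ITCS*.

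Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS.

Feldman, V. and Xiao, D. (2015). Sample complexity bounds on differentially private learning via communication complexity. *SIAM Journal on Computing* 44. arXiv:1402.6278.

Ferguson, T. (1973). A Bayesian analysis of some nonparametric problems. *Annals of Statistics* 1.

Fox, J. and Sudakov, B. (2011). Dependent random choice. *Random Structures & Algorithms* 38.

Freund, Y. and Schapire, R. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences* 55.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A* 69.

Hollmann, N., Müller, S., Eggensperger, K., and Hutter, F. (2023). TabPFN: A transformer that solves small tabular classification problems in a second. *ICLR*.

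Kobialka, J., Hülskamp, M., Nagler, T., and Rügamer, D. (2026). Characterizing the separability gap in prior-data fitted networks. arXiv:2610.14989.

Lasserre, J., Bishop, C., and Minka, T. (2006). Principled hybrids of generative and discriminative models. *CVPR*.

Livni, R. and Moran, S. (2020). A limitation of the PAC-Bayes framework. *NeurIPS*.

Martin, R. and Hong, L. (2012). On convergence rates of Bayesian predictive densities and posterior distributions. arXiv:1210.0103.

Moran, S., Schefler, H., and Shafer, J. (2023). The Bayesian stability zoo. *NeurIPS*.

Müller, S., Hollmann, N., Pineda Arango, S., Grabocka, J., and Hutter, F. (2022). Transformers can do Bayesian inference. *ICLR*.

Nagler, T. (2023). Statistical foundations of prior-data fitted networks. *ICML*.

Ritov, Y., Bickel, P., Gamst, A., and Kleijn, B. (2014). The Bayesian analysis of complex, high-dimensional models: Can it be CODA? *Statistical Science* 29.

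Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.

Ryabko, D. (2016). Things Bayes can't do. *ALT*.

Ryabko, D. (2019). On asymptotic and finite-time optimality of Bayesian predictors. *JMLR* 20.

Schwartz, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 4.

Strebl, S. and Jahn, T. (2026). Looking one row ahead: Posterior uncertainty within tabular foundation models. arXiv:2612.26375.

Walker, S. (2004). New approaches to Bayesian consistency. *Annals of Statistics* 32.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics* 27.

## A Auxiliary results and proofs

We write $d+d'$ for the union of multisets and $d-z$ for the removal of one row.

### A.1 Proof of Proposition 1

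Let $D$ be the dataset with rows $Z_1,\dots,Z_N$, let $w_D$ be the posterior, and set

$$
B=\mathbb E\log\frac{p_f(D)}{\int p_\theta(D)\,dw}\ge0.
$$

We have $\log(p_f(z)/p_\theta(z))\le|f(x)-\theta(x)|/\eta$. Together with $w\ge e^{-K}w'$ and Jensen's inequality, this gives

$$
B\le K+\frac1\eta\sum_i\int|\theta(x_i)-f(x_i)|\,dw'.
$$

It remains to show that the left-hand side $r$ of the proposition is at most $(2/\eta)\sqrt{B/N}$.

For $\delta\in(0,1/2]$, shrink each mechanism toward the truth by setting $\theta_\delta=(1-\delta)\theta+\delta f$. Then

$$
p_{\theta_\delta}(Z_i)=p_\theta(Z_i)(1+\delta v_i),\qquad v_i=\frac{p_f(Z_i)}{p_\theta(Z_i)}-1\in[-1,1/\eta].
$$

The ratio $\int p_{\theta_\delta}(D)\,dw/p_f(D)$ has mean 1, so its logarithm has mean at most 0. Jensen's inequality and $\log(1+t)\ge t-t^2$ for $t\ge-1/2$ now give

$$
0\ge-B+\mathbb E\log\int\prod_i(1+\delta v_i)\,dw_D
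\ge-B+\delta\sum_i\mathbb E\int v_i\,dw_D-\frac{N\delta^2}{\eta^2}.
$$

Let $q_i=\int p_\theta(D)\,dw\big/\int p_\theta(D-Z_i)\,dw$ be the probability that $\pi_i$ assigns to the observed label. Then

$$
\int v_i\,dw_D=\frac{p_f(Z_i)}{q_i}-1\ge\log\frac{p_f(Z_i)}{q_i}.
$$

The last term has expectation $\mathbb E\,\mathrm{kl}(f(x_i),\pi_i)$. Hence $r\le B/(\delta N)+\delta/\eta^2$.

If $0<B\le N$, take $\delta=\eta\sqrt{B/N}$. If $B=0$, let $\delta\to0$. If $B>N$, use $r\le\log(1/\eta)$. ∎

### A.2 Tools for the lower bounds

Fix a separable prior with marginal $\mu$ on mechanisms. Write

$$
L(d)=-\log\int p_\theta(d)\,d\mu,\qquad \ell(d,z)=L(d+z)-L(d),\qquad \pi_d(x)=\pi(1\mid x,d).
$$

Thus $\ell(d,z)\ge0$ is the log loss on the row $z$, and $L$ increases under inclusion. The posteriors $\mu_d$ satisfy

$$
\mu_d\le e^{L(d)-L(s)}\mu_s\qquad\text{whenever }s\subseteq d. \tag{2}
$$

On any finite set of features, $\mu$ gives positive mass to mechanisms bounded away from 0 and 1, because the dataset with both labels at each feature has positive probability. So $L(d)=O(1+|d|)$ there, and all expectations of $L$ below are finite.

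For a finitely supported measure $\Lambda$ of total mass $|\Lambda|$, let $\mathrm{Poi}(\Lambda,f)$ be the law of a dataset in which the rows $z=(x,y)$ have independent Poisson multiplicities with means $\Lambda(x)p_f(z)$. Given its size, such a dataset is an iid sample from the task $(\Lambda/|\Lambda|,f)$.

A *task mixture* $\rho$ is a finitely supported distribution on tasks whose feature laws are finitely supported. Its mean feature law is $\bar P$.

**Lemma A.1 (Minimax).** *Let $(A_\tau)$ be closed subsets of a compact metric space. Suppose that for every finitely supported distribution $\rho$ of the index $\tau$, some point belongs to $A_\tau$ with $\rho$-probability at least $c$. Then some distribution $\nu$ has $\nu(A_\tau)\ge c$ for all $\tau$.*

*Proof.* For finitely many indices this is von Neumann's minimax theorem. The sets $\{\nu:\nu(A_\tau)\ge c\}$ are weakly closed in a weakly compact space, so the finite intersection property gives the general case. ∎

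For $g:\mathcal X\to[-1,1]$, let $\mathrm{cor}(g;P,h)=\int g\,(2h-1)\,dP$. The next lemma is the boosting argument of Freund and Schapire (1997). Boosting was applied to representations by Beimel et al. (2013) and Moran et al. (2023).

**Lemma A.2 (Boosting).** *Let $a>0$. Suppose that $\nu\{g:\mathrm{cor}(g;P,h)\ge a\}\ge e^{-K}$ for all $h\in\mathcal H$ and all finitely supported $P$. Draw $g_1,\dots,g_T$ iid from $\nu$. For every $P$ and $h\in\mathcal H$, with probability at least $e^{-KT}$, the classifier $1\{\sum_tg_t>0\}$ has error at most $2e^{-a^2T/2}$.*

*Proof.* First let $P$ be finitely supported. Put $M_t=\exp(-a(2h-1)\sum_{i\le t}g_i)$ and $P_t\propto M_tP$. Given the earlier draws, $\mathrm{cor}(g_t;P_{t-1},h)\ge a$ with probability at least $e^{-K}$. In that case, Hoeffding's lemma gives $\int M_t\,dP\le e^{-a^2/2}\int M_{t-1}\,dP$. If all $T$ draws succeed, the error is at most $\int M_T\,dP\le e^{-a^2T/2}$. For general $P$, condition on a finite set of mass at least $1-e^{-a^2T/2}$. ∎

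The third lemma bounds the increase of $L$ when new rows are placed where a posterior draw is far from deterministic. It is an entropic form of dependent random choice (Fox and Sudakov, 2011).

**Lemma A.3.** *Fix a dataset $b$, numbers $u\in(0,1/2)$ and $\lambda>0$, and a task $(P,f)$ with finitely supported $P$. Draw $\theta_0\sim\mu_b$ and set*

$$
S=\{x:u\le\theta_0(x)\le1-u\}.
$$

*Given $\theta_0$, draw $N\sim\mathrm{Poi}(\lambda P|_S,f)$, where $P|_S$ is the unnormalized restriction. For any random dataset $W$ independent of $(\theta_0,N)$,*

$$
\mathbb E\,L(b+W+N)-L(b)\le\mathbb E[-\log p_{\theta_0}(W)]+\lambda(1+\log(1/u)).
$$

*Proof.* For every dataset $d$ and distribution $\nu$ on mechanisms, the Gibbs variational inequality gives

$$
L(b+d)-L(b)=-\log\int p_\theta(d)\,d\mu_b\le\mathrm{KL}(\nu\,\|\,\mu_b)-\int\log p_\theta(d)\,d\nu.
$$

Take $d=W+N$ and let $\nu$ be the law of $\theta_0$ given $N$. The right-hand side has expectation

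$$
I(\theta_0;N)+\mathbb E[-\log p_{\theta_0}(W)]+\mathbb E[-\log p_{\theta_0}(N)].
$$

The last term is at most $\lambda\log(1/u)$. The mutual information is at most

$$
\mathbb E\,\mathrm{KL}\big(\mathrm{Poi}(\lambda P|_S,f)\,\|\,\mathrm{Poi}(\lambda P,f)\big)=\lambda\,\mathbb EP(S^c)\le\lambda.\qquad∎
$$

### A.3 Proof of Theorem 1

**(c) implies (a).** For each $j\ge1$, choose $\nu_j$ attaining the infimum in $R_{2^{-j}}(\mathcal F)$ up to an additive 1. Clip its mechanisms to $[\eta,1-\eta]$, which only reduces distances to members of $\mathcal F$. For $\mu=\sum_j2^{-j}\nu_j$, inequality (1) gives $\limsup_n\mathcal E_n\le(2/\eta)(2^{-j}/\eta)^{1/2}$ for every $j$.

**(a) implies (b).** This follows from Pinsker's inequality.

**(b) implies (c).** Let $a_k=\mathcal A_k(\pi,\mathcal F)\to0$. Fix $\alpha\in(0,1)$ and $f_0\in\mathcal F$, and put $\delta=\alpha/12$ and $u=\eta/2$. Choose $n\ge1$ with

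$$
e\,(2a_n+a_{n+1}/\eta)\le\delta u^2.
$$

Let $\rho$ be any task mixture for $\mathcal F$. None of the constants below depends on $\rho$.

*Step 1: A context that keeps posterior draws away from 0 and 1.* Draw $\xi_0,\dots,\xi_n$ iid from $\bar P$. Consider the task that picks a uniform index $i\in\{0,\dots,n\}$ and labels $\xi_i$ by $f_0$. By exchangeability of the $\xi_i$, the expected absolute error at the query $\xi_0$ is at most $a_k$ for contexts of size $k$.

Index 0 is absent from a context of size $n$ with probability $(n/(n+1))^n\ge1/e$. With the same probability, it occurs exactly once in a context of size $n+1$. It then has label 1 with probability at least $\eta$.

Let $b$ consist of $n$ rows generated from uniform indices in $\{1,\dots,n\}$, so that $b$ is independent of $\xi_0$. Put $p=\pi_b(\xi_0)$ and $p'=\pi_{b+(\xi_0,1)}(\xi_0)$. The preceding probabilities give

$$
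\mathbb E|p-f_0(\xi_0)|\le e\,a_n,\qquad \mathbb E|p'-f_0(\xi_0)|\le e\,a_{n+1}/\eta.
$$

Bayes' rule gives $\int\theta(\xi_0)^2\,d\mu_b=pp'$. Therefore

$$
\int(\theta(\xi_0)-f_0(\xi_0))^2\,d\mu_b=p(p'-p)+(p-f_0(\xi_0))^2\le|p'-f_0(\xi_0)|+2|p-f_0(\xi_0)|.
$$

We can thus fix a realization of $b$ with $\iint(\theta-f_0)^2\,d\mu_b\,d\bar P\le\delta u^2$. Let $\theta_0$ and $S$ be as in Lemma A.3. Outside $S$ we have $|\theta_0-f_0|\ge u$, so $\mathbb E\bar P(S^c)\le\delta$.

*Step 2: The predictive still learns after $b$.* Let $\Lambda_b$ count the features of $b$. For every $f\in\mathcal F$, a draw from $\mathrm{Poi}(\Lambda_b,f)$ equals $b$ with probability at least $(\eta/e)^n$. Adding an independent $N\sim\mathrm{Poi}(\Lambda,f)$ gives a draw from $\mathrm{Poi}(\Lambda_b+\Lambda,f)$. Hence, for $t=|\Lambda|$,

$$
\mathbb E\int|\pi_{b+N}-f|\,d\Lambda\le\varphi(t):=(e/\eta)^n(t+n)\,\mathbb E\,a_M,\qquad M\sim\mathrm{Poisson}(t+n).
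$$

The function $\varphi$ is locally bounded, and $\varphi(t)=o(t)$ as $t\to\infty$. Choose $\lambda>0$ such that $\varphi(t)\le\delta\lambda$ for all $t\le\lambda$.

*Step 3: Removing the dependence on the task.* Draw $(P,f)\sim\rho$ independently of $\theta_0$. Then draw $N\sim\mathrm{Poi}(\lambda P|_S,f)$ and put $D=b+N$. Steps 1 and 2 and Lemma A.3 give

$$
\mathbb E\|\pi_D-f\|_P\le2\delta,\qquad \mathbb E[L(D)-L(b)]\le B:=\lambda(1+\log(1/u)).
$$

Let $\bar\theta$ be the average of $T=\lceil\delta^{-2}\rceil$ independent draws from $\mu_D$. Then $\mathbb E\|\bar\theta-f\|_P\le3\delta=\alpha/4$. By Markov's inequality, with probability at least $1/2$ both $\|\bar\theta-f\|_P\le\alpha$ and $L(D)-L(b)\le4B$.

Now take the $T$ draws from $\mu_b$ instead. By (2), $\|\bar\theta-f\|_P\le\alpha$ still has probability at least $c=e^{-4BT}/2$. The average is now independent of the task. So some fixed mechanism is within $\alpha$ of $f$ with $\rho$-probability at least $c$.

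Lemma A.1, applied in $[0,1]^{\mathcal X}$, yields a distribution that gives mass at least $c$ to every $\alpha$-ball with finitely supported $P$. For general $P$, condition on a finite set of mass at least $1-\alpha$. This gives $R_{2\alpha}(\mathcal F)\le\log(1/c)<\infty$. ∎

### A.4 Proof of Theorem 2

We write $(P,h)$ for the task $(P,f_h)$. From $-\log q\ge\log2-(2q-1)$, averaged over the label, we obtain

$$
(1-2\eta)(2p-1)(2h(x)-1)\ge\varepsilon_0-\mathrm{kl}(f_h(x),p). \tag{3}
$$

Both lower bounds use the following reduction. Fix a feature $x_0\in\mathcal X$.

**Lemma A.4.** *Let $a>0$ and $B\ge0$. Suppose that for every task mixture $\rho$ under which $h(x_0)$ is constant, a task $(P,h)\sim\rho$ can be coupled with datasets $s\subseteq D$ and a set $S\subseteq\mathcal X$ such that $(s,S)$ is independent of the task and*

$$
\mathbb E[L(D)-L(s)]\le B,\qquad \mathbb E\int_S\big(\varepsilon_0-\mathrm{kl}(f_h,\pi_D)\big)\,dP\ge2a.
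$$

*Then $R(\mathcal H)\le C_a(B+1)$, where $C_a$ depends only on $a$.*

*Proof.* Draw $\theta\sim\mu_D$ and put $g=1_S(2\theta-1)$. By (3), $\mathbb E\,\mathrm{cor}(g;P,h)\ge2a$. The correlation is at most 1, so it is at least $a$ with probability at least $a$. Also, $L(D)-L(s)>2(B+1)/a$ has probability at most $a/2$.

If we draw $\theta\sim\mu_s$ instead, (2) shows that the correlation is at least $a$ with probability at least $c=(a/2)e^{-2(B+1)/a}$. Now $g$ is independent of the task, so some fixed $g$ succeeds with $\rho$-probability at least $c$.

For a general task mixture, condition on the more likely value of $h(x_0)$, which replaces $c$ by $c/2$. Apply Lemma A.1 in $[-1,1]^{\mathcal X}$ and then Lemma A.2 with $T=\lceil2a^{-2}\log8\rceil$. ∎

#### A.4.1 Part (ii)

Suppose that $\mathcal E_n(\pi,\mathcal F_{\mathcal H})\le\varepsilon_0-\gamma$ for some $n$ and $\gamma>0$. The expected log loss is then below 1 on every task.

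Any sequence of $n+1$ rows has probability at least $(\eta/(n+1))^{n+1}$ under a task whose feature law is the empirical law of its features. Hence $\ell(d,z)\le M:=((n+1)/\eta)^{n+1}$ whenever $|d|=n$. Flipping one label in a dataset of size $n+1$ thus changes $L$ by at most $M$. For given features, some labeling has $L\le(n+1)\log2$. It follows that $L\le(n+1)(M+\log2)$ on all datasets of size at most $n+1$.

Lemma A.4, with $s=\emptyset$, $S=\mathcal X$, $D=D_n$ and $a=\gamma/2$, gives $R(\mathcal H)<\infty$. ∎

#### A.4.2 The upper bound in part (i)

Assume $R(\mathcal H)<\infty$. Replacing each classifier $g$ by $2g-1$, the hypothesis of Lemma A.2 holds with $a=1/2$ and $K=R(\mathcal H)+1$. Put $\alpha=\eta^3\varepsilon^2/8$ and $T=\lceil8\log(2/\alpha)\rceil$. Let $\mu$ be the law of $f_{\hat g}$, where $\hat g$ is the classifier in that lemma. Every $\alpha$-ball has mass at least $e^{-KT}$. By (1), $\mathcal E_k\le\varepsilon$ for all $k\ge8KT/(\eta\varepsilon)^2$. ∎

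#### A.4.3 The lower bound in part (i)

Suppose that $\mathcal E_k(\pi,\mathcal F_{\mathcal H})\le\varepsilon$ for all $k\ge n$, where $n\ge1$. We show that $R(\mathcal H)\le Cn$. All constants depend only on $\eta$ and $\varepsilon$.

Step 2 of Appendix A.3 loses a factor exponential in $n$, because it waits for one particular context to occur. Here we use the label noise to avoid this loss: a sample labeled by any classifier contains a thinned sample labeled by a fixed one.

Put $\gamma=(\varepsilon_0-\varepsilon)/2$. Let $\rho$ be a task mixture under which $h(x_0)$ is constant. Fix a classifier $h_0$ that occurs in $\rho$, and write $f_0=f_{h_0}$.

*Step 1: Padding.* Let $U$ have the law $\mathrm{Poi}(\kappa n\delta_{x_0},f_0)$ conditioned on the event that each label occurs more than $n$ times. By Chebyshev's inequality, we can choose the constant $\kappa$ so that this event has probability at least $\max\{1/2,\varepsilon/(\varepsilon+\gamma)\}$.

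Let $h\in\mathcal H$ satisfy $h(x_0)=h_0(x_0)$, and let $N\sim\mathrm{Poi}(\Lambda,f_h)$ be independent of $U$. Without the conditioning, $U+N$ would have the law $\mathrm{Poi}(\Lambda+\kappa n\delta_{x_0},f_h)$. On the conditioning event it has more than $n$ rows. Since $\mathrm{kl}\ge0$ and $\varepsilon+\gamma=\varepsilon_0-\gamma$, the risk bound gives

$$
\mathbb E\int\mathrm{kl}(f_h,\pi_{U+N})\,d\Lambda\le(\varepsilon_0-\gamma)(|\Lambda|+\kappa n). \tag{4}
$$

Let $\bar\ell(d,x)=\sum_yp_{f_0}(x,y)\,\ell(d,(x,y))$. For $h=h_0$, adding the label entropy $\log2-\varepsilon_0$ to the integrand in (4) gives

$$
\mathbb E\int\bar\ell(U+N,x)\,d\Lambda(x)\le|\Lambda|+\kappa n. \tag{5}
$$

*Step 2: Contexts with repeated features.* Independently of $U$, draw $\xi_1,\xi_2,\dots$ iid from $\bar P$. Given these, draw $N_j^t\sim\mathrm{Poi}(t\delta_{\xi_j},f_0)$, independently over $j$. Define

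$$
\Phi(j,t)=\mathbb E\,L(U+N_1^t+\dots+N_j^t).
$$

For $M\sim\mathrm{Poisson}(t)$ and $\psi$ of at most linear growth, $\frac d{dt}\mathbb E\psi(M)=\mathbb E[\psi(M+1)-\psi(M)]$. Applying this to each multiplicity and using (5) gives $t\,\partial_t\Phi(j,t)\le jt+\kappa n$. Thus

$$
\Phi(j,1)-\Phi(j,\eta)\le j+\kappa n\log(1/\eta). \tag{6}
$$

For $t\le1$, the law of $N_{j+1}^t$ has density at most $e$ with respect to that of $N_{j+1}^1$. Using this, then exchangeability of the $j+1$ blocks and (5), we get

$$
\begin{aligned}
\Phi(j+1,1)-\Phi(j,1)
&=\int_0^1\mathbb E\,\bar\ell(U+N_1^1+\dots+N_j^1+N_{j+1}^t,\ \xi_{j+1})\,dt\\
&\le e\,\mathbb E\,\bar\ell(U+N_1^1+\dots+N_{j+1}^1,\ \xi_{j+1})
\le e\Big(1+\frac{\kappa n}{j+1}\Big).
\end{aligned} \tag{7}
$$

Set

$$
b=U+N_1^1+\dots+N_n^1,\qquad A=\{j\le n:N_j^1\text{ contains both labels}\}.
$$

Whatever the value of $\xi_j$, the block $N_j^1$ contains both labels with probability $p_0=(1-e^{-\eta})(1-e^{-(1-\eta)})$. Hence $A$ is independent of the features $(\xi_j)$, its size is binomial, and $\mathbb E[1/(|A|+1)]\le1/((n+1)p_0)$. Summing (7) over $|A|\le j<n$ and adding (6) yields

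$$
\Phi(n,1)-\mathbb E\,\Phi(|A|,\eta)\le en(1+\kappa/p_0)+n+\kappa n\log(1/\eta)\le Cn. \tag{8}
$$

*Step 3: Two properties of a posterior draw.* Draw $\theta_0\sim\mu_b$. The next block $N_{n+1}^1$ contains both labels with probability $p_0$, independently of $(b,\xi_{n+1})$. By monotonicity of $L$ and (7),

$$
\mathbb E\big[L(b+(\xi_{n+1},0)+(\xi_{n+1},1))-L(b)\big]\le C_1:=e(1+\kappa)/p_0.
$$

The difference inside the expectation is $-\log\int\theta(\xi_{n+1})(1-\theta(\xi_{n+1}))\,d\mu_b$. Jensen's inequality therefore gives $\mathbb E\int\theta_0(1-\theta_0)\,d\bar P\ge2u$, where $u=e^{-C_1}/2$. Let $S=\{x:u\le\theta_0(x)\le1-u\}$. Since $\theta_0(1-\theta_0)\le u+1_S/4$,

$$
\mathbb E\bar P(S)\ge4u. \tag{9}
$$

Next, for every row $z$ of $b$,

$$
-\int\log p_\theta(z)\,d\mu_b\le\log\int p_\theta(z)^{-1}\,d\mu_b\le\ell(b-z,z).
$$

Let $b^\circ$ be defined like $b$, but without conditioning $U$. Given the features, it is Poisson with intensity $\Lambda^\circ=\kappa n\delta_{x_0}+\sum_{j\le n}\delta_{\xi_j}$. We apply Mecke's identity, $\mathbb E[M\psi(M-1)]=t\,\mathbb E\psi(M)$ for $M\sim\mathrm{Poisson}(t)$, to each multiplicity:

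$$
\begin{aligned}
\mathbb E[-\log p_{\theta_0}(b)]
&\le2\,\mathbb E\Big[1\{|b^\circ|>n\}\sum_{z\in b^\circ}\ell(b^\circ-z,z)\Big]\\
&=2\,\mathbb E\Big[1\{|b^\circ|\ge n\}\int\bar\ell(b^\circ,x)\,d\Lambda^\circ(x)\Big]
\le2(\kappa+1)n.
\end{aligned} \tag{10}
$$

The last step uses that the expected log loss is below 1 at all context sizes $k\ge n$.

*Step 4: The coupling.* Draw $(P,h)\sim\rho$ independently of everything so far. Put $\Lambda_A=\sum_{j\in A}\delta_{\xi_j}$ and $\lambda=(\kappa+1)n/(2\gamma u)$. With fresh, independent randomness, draw

- a copy $U'$ of $U$;
- a dataset $N'\sim\mathrm{Poi}(\eta\Lambda_A,f_0)$;
- a dataset $N\sim\mathrm{Poi}(\lambda P|_S,f_h)$.

Because $p_{f_h}(z)\ge\eta\,p_{f_0}(z)$ for every row, adding independent Poisson rows to $N'$ gives a dataset $N_A\supseteq N'$ with law $\mathrm{Poi}(\Lambda_A,f_h)$. Set

$$
s=U'+N',\qquad D=U'+N_A+N.
$$

Then $s\subseteq D$, and $(s,S)$ is independent of the task. We verify the two inequalities of Lemma A.4.

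For the first, condition on the task, the features $(\xi_j)$ and the components of $b$. The expected multiplicity of any row in $W=U'+N_A$ is at most $2\kappa+1$ times its multiplicity in $b$. Indeed, $\mathbb E|U'|\le2\kappa n$, the dataset $U$ contains each label more than $n$ times, and each block indexed by $A$ contains both labels. So (10) gives $\mathbb E[-\log p_{\theta_0}(W)]\le Cn$. Applying Lemma A.3 conditionally and averaging,

$$
\mathbb EL(D)\le\mathbb EL(b+D)\le\Phi(n,1)+Cn.
$$

Since $A$ is independent of the features, $\mathbb EL(s)=\mathbb E\Phi(|A|,\eta)$. By (8), $\mathbb E[L(D)-L(s)]\le Cn$.

For the second, condition on $\theta_0$ as well. Then (4) applies to $D$ with $\Lambda=\Lambda_A+\lambda P|_S$. Dropping the nonnegative contribution of $\Lambda_A$ on the left and averaging gives

$$
\lambda\,\mathbb E\int_S\mathrm{kl}(f_h,\pi_D)\,dP\le(\varepsilon_0-\gamma)\lambda\,\mathbb EP(S)+(\kappa+1)n.
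$$

By independence and (9), $\mathbb EP(S)=\mathbb E\bar P(S)\ge4u$. Hence

$$
\mathbb E\int_S\big(\varepsilon_0-\mathrm{kl}(f_h,\pi_D)\big)\,dP\ge4\gamma u-\frac{(\kappa+1)n}\lambda=2\gamma u.
$$

Lemma A.4 with $a=\gamma u$ gives $R(\mathcal H)\le Cn$. Since $n\ge1$, this proves the lower bound. ∎

### A.5 Proof of Proposition 2

Let $\mathcal C$ be the countable set of mechanisms that take rational values in $[\eta,1-\eta]$ and equal $1/2$ outside a finite set. It is dense in $[\eta,1-\eta]^{\mathcal X}$ for every $\|\cdot\|_Q$. In step 3 of the prior, use a smallest $2^{-j}$-cover contained in $\mathcal C$, breaking ties by a fixed enumeration. Density gives the stated size bound. The choice is measurable because each covering condition is closed in $Q$.

Put $N=n+1$ and condition on the context and query features $x_1,\dots,x_N$. Let $w$ be the conditional law of $\theta$ under the prior. It is symmetric in the features, and $\pi$ is the leave-one-out predictive of Proposition 1 for this $w$.

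Fix $f\in\mathcal F$ and $\alpha=2^{-j}$. Let $\theta_Q$ be the first element of the $\alpha$-cover with $\|\theta_Q-f\|_Q\le\alpha$, and let $w'$ be its conditional law given the features. Then $w\ge2^{-j}e^{-J_{\alpha/2}(\mathcal F)}w'$.

Given the features, $Q$ can be represented as $\omega_0Q'+\sum_i\omega_i\delta_{x_i}$, where $Q'$ is a random feature law and each $\omega_i$ has the $\mathrm{Beta}(1,N)$ distribution (Ferguson, 1973). In particular, $\Pr(N\omega_i<\sqrt\alpha)\le\sqrt\alpha$. Moreover,

$$
\frac1N\sum_{i=1}^N|\theta_Q(x_i)-f(x_i)|\le\frac{\|\theta_Q-f\|_Q}{\sqrt\alpha}+\frac1N\sum_{i=1}^N1\{N\omega_i<\sqrt\alpha\}.
$$

The right-hand side has expectation at most $2\sqrt\alpha$. Apply Proposition 1 and average over the features to obtain the bound.

For the converse, suppose that $\mathcal A_n(q,\mathcal F)\le\alpha/2$, and fix $P$. Let $\nu$ be the law of $q(1\mid\cdot,D_n)$ when the context has features from $P$ and fair coin flips as labels. Each labeling has probability $2^{-n}$, so Markov's inequality gives $\nu\{\theta:\|\theta-f\|_P\le\alpha\}\ge2^{-n-1}$ for every $f\in\mathcal F$. Hence $J_{2\alpha}(\mathcal F)\le(n+1)\log2$. ∎

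## B Remarks and extensions

**Proof of Corollary 1.** The products in the definition of order invariance are consistent under summing out the last label, and by symmetry under summing out any label. They therefore define the law of a binary array $(Y_{x,j})_{x\in\mathcal X,j\ge1}$, where $Y_{x,j}$ is the $j$th label at $x$. This law is invariant under permuting $j$ separately for each $x$. By de Finetti's theorem for partially exchangeable sequences (Aldous, 1985, Section 3), there is a random mechanism $\theta\sim\mu$ given which the entries are independent with means $\theta(x)$. The product for a dataset $d$ thus equals $\int p_\theta(d)\,d\mu$. Pairing $\mu$ with any fixed feature law of full support gives a separable prior with predictive $q$. ∎

**Real features.** The failure on stumps does not require tied features. Let $\mu$ describe a jointly measurable random function $\theta:\mathbb R\to(0,1)$. We claim that for every $n$ and $\gamma>0$, some noisy stump and some feature law with a Lebesgue density give expected log loss above $\log2-\gamma$.

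Almost every $x$ is a Lebesgue point of the map $x\mapsto\theta(x)\in L^1(\mu)$. Choose one such point in each interval $(2i,2i+1)$, and allow the thresholds $2i-1/2$, for $i\ge1$. Theorem 2(ii) gives a task on these points with expected log loss above $\log2-\gamma$.

Spread each atom uniformly over an interval of radius $r<1/2$, which leaves the label probabilities unchanged. For numbers in $[0,1]$, $|\prod a_i-\prod b_i|\le\sum|a_i-b_i|$. As $r\to0$, the numerator and denominator of the predictive therefore converge in probability to their positive values at the atoms. Fatou's lemma proves the claim.

## C Related work

**Independence of feature and label priors.** Nagler (2023) noted the role of this assumption for PFNs, and Kobialka et al. (2026) studied what happens when it fails. Lasserre et al. (2006) describe discriminative learning as the case of independent priors on the two components. Robins and Ritov (1997) and Ritov et al. (2014) showed that such priors can fail to estimate a low-dimensional functional in models too large for the regression function to be learned well. Our lower bounds concern prediction in models that are easy to learn, and they are sharp for every class.

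**Privacy and stability.** The representation dimension and its values are due to Beimel et al. (2013) and Feldman and Xiao (2015). The closest result to Theorem 2 is by Moran et al. (2023). They show that pure private learnability is equivalent to having a learner whose output distribution stays close in divergence to a fixed distribution. That closeness is their hypothesis, and the output need not follow Bayes' rule. We assume only accuracy and Bayes' rule. The posterior may be arbitrarily far from its prior, and our proofs construct another reference distribution. Livni and Moran (2020) show that PAC-Bayes bounds cannot certify the learning of thresholds. Their result limits a method of analysis, whereas ours bounds the actual risk.

**Bayesian prediction.** Barron (1987) and Martin and Hong (2012) derive bounds from prior mass for the risk averaged over sample sizes. Proposition 1 treats each sample size, at the cost of a square root and a boundedness assumption. Ryabko (2019) proves near-optimal cumulative loss for Bayesian mixtures in sequence prediction. Ryabko (2016) shows that priors supported on the model can fail under misspecification. Our lower bounds hold for data from the model and for priors with arbitrary support.

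**Priors that depend on the features.** Uniform priors on covers are standard (Yang and Barron, 1999). Priors that depend on the unlabeled sample appear in transductive PAC-Bayes theory (Catoni, 2007) and in the optimal learners of Asilis et al. (2024). Proposition 2 combines these ideas with a Dirichlet process to obtain one prior over iid tasks for all context sizes.
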